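# Oversolving Is Necessary for Linear Convergence of Newton–GMRES on a Critical Random System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forcing terms are usually designed so that the linear solver stops before $F$ and its linear model disagree. We test this principle on $x=G_n(x)$, where $G_n:\mathbb R^n\to\mathbb R^n$ is a Gaussian field with squared-exponential covariance at critical coupling. As $n\to\infty$, Newton's method with unrestarted, unpreconditioned GMRES has a deterministic limit, which we analyze. In this limit, every full-step run that avoids oversolving has residual at least $ck^{-6}$ after $k$ Newton steps. With backtracking, no constant forcing term gives linear convergence, and neither do the safeguarded choices in the 1994 report of Eisenstat and Walker. We give a stopping rule that oversolves deliberately and converges linearly. For a given error, it is optimal up to constants among Newton–Krylov methods, both in Newton steps and in total evaluations. Its forcing terms are of order $\|F\|^{1/2}$, and no smaller exponent allows linear convergence with decreasing residuals.

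**Key words.** forcing terms, oversolving, inexact Newton methods, GMRES, random nonlinear systems, average-case analysis

**AMS subject classifications.** 65H10, 65F10, 60G60

## 1. Introduction.

An inexact Newton method [4] for $F(x)=0$ accepts a step $s_k$ from $x_k$ when

$$\|F(x_k)+F'(x_k)s_k\|\le\eta_k\|F(x_k)\|, \tag{1.1}$$

where $\eta_k\in[0,1)$ is the forcing term. We study the version in which the step comes from GMRES [15], run in exact arithmetic without restarts or preconditioning.

**Algorithm NG: Newton–GMRES**

> Set $x_0=0$. For $k=0,1,\dots$:
>
> 1. Apply GMRES, started at zero, to $F'(x_k)s=-F(x_k)$. Denote its iterates by $s_{k,m}$ and their residual norms by $r_{k,m}$.
> 2. Choose $m_k\ge1$ and $\theta_k\in[0,1]$.
> 3. Set $s_k=\theta_ks_{k,m_k}$ and $x_{k+1}=x_k+s_k$.

A forcing term selects the first $m$ with $r_{k,m}\le\eta_k\|F(x_k)\|$. Backtracking [7] selects $\theta_k$, and the step is *full* if $\theta_k=1$. We write

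$$f_k=\|F(x_k)\|,\qquad w_k=F(x_k)+F'(x_k)s_k,\qquad r_k=\|w_k\|,\qquad \omega_k=f_{k+1}/r_k .$$

When $\omega_k$ is large, the accuracy gained in the linear model does not show in $F$. Eisenstat and Walker [6] call this *oversolving*, and their widely used forcing terms are designed to prevent it. Their theorems, like those of [4], apply near a regular zero. Farther away, where oversolving occurs, their evidence is experimental. Our purpose is to determine what forcing terms do in that region for a typical large system.

Let $G_n$ have independent centered Gaussian components with covariance $n^{-1}e^{-\|x-y\|^2/2}$, and put

$$F_n(x)=x-\sigma G_n(x). \tag{1.2}$$

This is an instance of the model of Fyodorov and Khoruzhenko [9], in which the expected number of zeros becomes exponentially large once $\sigma>1$. We take the critical value $\sigma=1$, or any sequence $\sigma_n\to1$. As $n\to\infty$, Algorithm NG behaves as it does on one deterministic *limit system* (Theorem 4.1). For that system we prove the following.

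1. With full steps and bounded $\omega_k$, one has $f_k\ge ck^{-6}$ (Theorem 3.2).
2. With nonincreasing residuals and $\eta_k\ge\beta f_k^\alpha$, where $\beta>0$ and $0\le\alpha<1/2$, convergence is not even r-linear. The same holds for the safeguarded choices of the report [6] (Theorem 3.3).
3. A rule that stops GMRES according to the step length converges q-linearly. It has $\eta_k\asymp f_k^{1/2}$ and $\omega_k\asymp f_k^{-1/2}$ (Theorem 2.1).
4. This rule reaches error $\varepsilon$ with $O(\log(1/\varepsilon))$ Newton steps and $O(\varepsilon^{-2})$ evaluations. Both orders are optimal among Newton–Krylov methods (Theorem 3.1).

An *evaluation* is a value of $F$ or a product of $F'$ with a vector. By statements 1 and 3, forbidding oversolving raises the number of full Newton steps needed for residual $\varepsilon$ from $O(\log(1/\varepsilon))$ to $\Omega(\varepsilon^{-1/6})$. The limit $n\to\infty$ is taken first, so this does not conflict with the local theory at fixed $n$.

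It has long been known that enforcing residual decrease can slow Newton's method on ill-conditioned problems [5], and that singular zeros call for special forcing terms [12]. Recent worst-case theory for Gauss–Newton methods shows that a fixed inner accuracy preserves the order of the global bound [17]. Average-case results exist for GMRES on linear systems [3], for gradient methods on random functions [1], and for least-squares descent on random equations [13]. We know of no earlier average-case analysis of forcing terms.

The new rule is analyzed in §2, and the lower bounds are proved in §3. In §4 we return to finite $n$. Conclusions are drawn in §5.

**Preliminaries.** The letters $c,C$ denote positive constants, absolute unless stated otherwise. We write $a\asymp b$ for $cb\le a\le Cb$.

For a real Hilbert space $V$, let $\mathcal F(V)=\bigoplus_{j\ge0}\mathrm{Sym}^jV$ be its symmetric Fock space. An inclusion $V\subset W$ induces $\mathcal F(V)\subset\mathcal F(W)$, and $\mathcal F(V\oplus W)=\mathcal F(V)\otimes\mathcal F(W)$. Put $H_0=\{0\}$ and $H_{j+1}=\mathcal F(H_j)$. These spaces increase, and the completion $H$ of their union satisfies $\mathcal F(H)=H$. The limit system is $F:H\to H$, where

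$$F(x)=x-\Phi(x),\qquad \Phi(x)=e^{-\|x\|^2/2}\sum_{j\ge0}\frac{x^{\otimes j}}{\sqrt{j!}} .$$

Write $L_x=\Phi'(x)$. With $\Delta=y-x$ and $d=\|\Delta\|^2$, direct calculation and differentiation give

$$\begin{gathered}\langle\Phi(x),\Phi(y)\rangle=e^{-d/2},\qquad L_x^*\Phi(y)=e^{-d/2}\Delta,\\ \langle L_xa,L_yb\rangle=e^{-d/2}\big(\langle a,b\rangle-\langle\Delta,a\rangle\langle\Delta,b\rangle\big).\end{gathered}\tag{1.3}$$

Thus $F'(x)=I-L_x$, and $L_x$ is an isometry. Every vector splits as $v=v_0+L_xL_x^*v$ with $L_x^*v_0=0$, and the vectors $L_x^jv_0$, $j\ge0$, are mutually orthogonal.

Set $R(x,y)=\Phi(y)-\Phi(x)-L_x\Delta$, so that $F(y)=F(x)+F'(x)\Delta-R(x,y)$.

**Lemma 1.1.** *Let $\delta=\|y-x\|$ and $R=R(x,y)$. Then*

$$c\min\{\delta^2,\delta\}\le\|R\|\le\delta^2,\qquad \|L_x^*R\|\le\delta^3/2,\qquad \|L_y^*R\|\le\delta^3,$$

*and $\|R\|=\frac{\sqrt3}2\delta^2(1+O(\delta^2))$ as $\delta\to0$.*

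*Proof.* By (1.3),

$$\|R\|^2=2+d-2(1+d)e^{-d/2},\qquad L_x^*R=(e^{-d/2}-1)\Delta,\qquad L_y^*R=de^{-d/2}\Delta .$$

The second derivative of $\Phi$ along a unit vector has norm $\sqrt3$, which gives $\|R\|\le\delta^2$. The lower bound follows from the expansion at zero and from $\|R\|\ge\delta-(2-2e^{-d/2})^{1/2}$. □

**Lemma 1.2.** *$F$ has a unique zero $x_*$. It has norm one, and $\|F(x)\|\ge c\min\{1,\|x-x_*\|^3\}$.*

*Proof.* We have $\|\Phi(x)-\Phi(y)\|^2=h(d)$, where $h(d)=2-2e^{-d/2}$ is increasing and $h(d)<d$ for $d>0$. The iterates of $h$ tend to zero, so $\Phi^j(0)$ is a Cauchy sequence of unit vectors. Its limit is the only fixed point. Finally, $\|F(x)\|\ge\sqrt d-\sqrt{h(d)}$ for $d=\|x-x_*\|^2$. □

The *level* of $x$ is the least $j$ with $x\in H_j$. All iterates of Algorithm NG have finite level.

**Lemma 1.3.** *Let $x$ have finite level, $g=F(x)$, and $L=L_x$. Then $g,Lg,L^2g,\dots$ are linearly independent. The $m$th GMRES iterate $s$ has residual $w=\pi(L)g$, where $\pi(1)=1$ and $z^m\pi(1/z)=\pi(z)$. With $r=\|w\|$,*

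$$\langle s,w\rangle=-\frac m2r^2,\qquad\text{and hence}\qquad m\le\frac{2\|s\|}{r}. \tag{1.4}$$

*Proof.* If $x$ has level $j$, then $\Phi(x)$ and $g$ have level $j+1$. If $v$ has level $i>j$, let $v'\neq0$ be its component orthogonal to $H_{i-1}$. The component of $Lv$ orthogonal to $H_i$ is $\Phi(x)\otimes v'$, so $Lv$ has level $i+1$. This proves independence.

Consequently, $\pi$ is the unique minimizer of $\|\pi(L)g\|$ among polynomials of degree at most $m$ with $\pi(1)=1$. The Gram matrix of the vectors $L^ig$ is symmetric Toeplitz, so reversing the coefficients preserves this norm. Hence $\pi$ equals its reversal, and $\pi'(1)=m/2$.

Now $s=-\chi(L)g$ with $\chi=(1-\pi)/(1-z)$ and $\chi(1)=m/2$. Minimality gives $\langle w,\chi(L)g\rangle=\chi(1)r^2$, which is (1.4). □

## 2. The proposed choice.

The rule has two parameters, $q\in(1/2,1)$ and $\delta_*>0$. Write $\delta_k=\|s_k\|$.

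*Start.* Take $m_k=\theta_k=1$ until the first index $k_0$ with $f_{k_0}\le\delta_*^3$. At $k=k_0$, take the first $m$ with $r_{k,m}\le\|s_{k,m}\|^3$. If this step is longer than $f_k^{1/3}$, shorten it to that length.

*Choice S.* For $k>k_0$, take $\theta_k=1$ and let $m_k$ be the first $m$ with

$$\|s_{k,m}\|\ge\min\{q\,\delta_{k-1},\ r_{k,m}^{1/3}\}. \tag{2.1}$$

The resulting forcing term is $\eta_k=r_k/f_k$.

**Theorem 2.1.** *There are absolute constants $q$ and $\delta_*$ for which Algorithm NG with Choice S is well defined on the limit system and, for all $k>k_0$,*

$$f_{k+1}\le\sqrt q\,f_k,\qquad \eta_k\asymp f_k^{1/2},\qquad \omega_k\asymp f_k^{-1/2},\qquad m_k\asymp f_k^{-1}.$$

*At most $C\|x_k-x_*\|^{-2}$ evaluations are used to reach $x_k$.*

*Remark.* The oversolving is severe. By Lemma 2.5 below, the nonlinear residual at $x_k+s_{k,m}$ is $O(f_km^{-1/2}+f_k^2m)$. GMRES therefore passes an iterate at which $\|F\|=O(f_k^{4/3})$. Choice S continues until $\|F\|$ has risen back to order $f_k$.

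The proof keeps $r_k/\delta_k^3$ bounded. One step can raise $r_k$ by only $O(\delta_k^3)$. If $r_k$ fails to fall over many steps, then the linear residual is nearly fixed by $L_x$ at several different points $x$, and the curvature of $\Phi$ rules this out.

We measure how nearly a vector is fixed by an isometry $L$ as follows. Extend $L$ to a unitary operator $U$ on a larger complex space. Let $\mu_v$ be the spectral measure of $v$ on the unit circle, and put $t=|1-z|^2$. For $\lambda>0$, define

$$\psi_\lambda=\frac{\lambda^2}{\lambda^2+t},\qquad \Psi_\lambda(v)=\int\psi_\lambda\,d\mu_v,\qquad \Gamma_\lambda(v)=\|v\|^2-\Psi_\lambda(v).$$

Both $\Psi_\lambda$ and $\Gamma_\lambda$ are nonnegative quadratic forms, and $\Gamma_\lambda$ decreases in $\lambda$. Since $|1-z^j|^2\le\min\{4,j^2t\}$,

$$\|v-L^jv\|^2\le5(1+j^2\lambda^2)\,\Gamma_\lambda(v). \tag{2.2}$$

The next lemma adapts Nemirovskii's argument with the smallest zero of the residual polynomial [14], [10].

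**Lemma 2.2.** *In the setting of Lemma 1.3, with $m\ge1$, there is a unique $\kappa\in(0,2]$ with $\Psi_\kappa(g)=r^2$, and $\|s\|\le Cr/\kappa$. If $\lambda\ge2\kappa$ and $E=\Psi_\lambda(g)-r^2$, then*

$$\kappa^2\Big\|s+\frac m2w\Big\|^2+\Gamma_\kappa(w)+\Psi_\lambda(w-g)\le CE. \tag{2.3}$$

*Proof.* The measure $\mu=\mu_g$ has infinite support, so $r^2>\mu(\{1\})$. Comparison with $(1+z)/2$ gives $r^2\le\int(1-t/4)\,d\mu\le\Psi_2(g)$. Since $\Psi_\lambda(g)$ increases strictly, $\kappa$ exists and is unique. The mean of $1,z,\dots,z^m$ has squared modulus at most $(1+cm^2t)^{-1}$. Comparison with it gives $m\le C/\kappa$.

Up to a factor, $\pi$ is the reproducing kernel at $z=1$ for polynomials of degree at most $m$. Its $m$ zeros $z_j$ therefore lie on the unit circle [16, §2.2]. Put $t_j=|1-z_j|^2$, with $t_1$ smallest, and $D^2=\sum_j1/t_j$. The zeros are symmetric under conjugation, so $|\pi|^2=\prod_j(1-t/t_j)$.

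We claim that $D\le C/\kappa$. If $t_1=4$, this follows from $D^2=m/4$. Otherwise $t_1$ occurs at least twice among the $t_j$. Orthogonality of $\pi$ to $(1-z)^2\pi/((z-z_1)(z-\bar z_1))$ gives $\int|\pi|^2t/(t_1-t)\,d\mu=0$. Thus

$$r^2=\int\frac{|\pi|^2}{1-t/t_1}\,d\mu\le\int_{t<t_1}e^{-D^2t/2}\,d\mu\le\Psi_{\sqrt2/D}(g),$$

which proves the claim.

Let $I=\{t\le c_0\kappa^2\}$, with an absolute $c_0$ so small that $D^2t\le1/2$ on $I$. There $\pi(e^{i\vartheta})=e^{im\vartheta/2}|\pi|$ and $1-D^2t\le|\pi|^2\le1$. Taylor expansion gives

$$|1-\pi|\le C\sqrt t/\kappa,\qquad |\chi-\tfrac m2\pi|\le C\sqrt t/\kappa^2\qquad\text{on }I. \tag{2.4}$$

Since $\psi_\lambda-\psi_\kappa\ge\frac34\psi_\lambda(1-\psi_\kappa)$, we have

$$\kappa^{-2}\int_It\,d\mu+\int_{I^c}\psi_\lambda\,d\mu\le CE .$$

It follows that

$$\int_{I^c}|\pi|^2d\mu\le\Psi_\kappa(g)-\mu(I)+D^2\int_It\,d\mu\le CE .$$

Each term in (2.3) is an integral against $\mu$. Bound it on $I$ by (2.4) and $|\pi|\le1$. On $I^c$ use $|1-\pi|^2\le2+2|\pi|^2$ and $1/t\le C\psi_\lambda/\kappa^2$. The last two displays then give (2.3).

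Finally, $\lambda=2\kappa$ gives $E\le3r^2$, so $\|s\|\le mr/2+Cr/\kappa\le Cr/\kappa$. □

**Lemma 2.3.** *Let a step of length $\delta$ from $x$ to $y$ have linear residual $w$, and put $r=\|w\|$. For the forms associated with $L_y$ and $0<\lambda\le2$,*

$$\Psi_\lambda(R(x,y))\le C(\lambda\delta^4+\delta^6),$$

$$\Psi_\lambda(F(y))\le r^2-\tfrac12\Gamma_\lambda(w)+C(\lambda\delta^4+\delta^3r+\delta^6). \tag{2.5}$$

*If $y$ has finite level, and a GMRES iterate at $y$ has length at least $\delta/2$ and residual norm $r'$, then*

$$r'\le r+C_1\delta^3 \tag{2.6}$$

*with an absolute constant $C_1$.*

*Proof.* Write $R(x,y)=v_0+v_1$ with $L_y^*v_0=0$, $\|v_0\|\le\delta^2$, and $\|v_1\|\le\delta^3$. The measure $\mu_{v_0}$ is uniform, so $\Psi_\lambda(v_0)\le\lambda\delta^4$. This gives the first estimate.

Let $a(z)$ be the mean of $z,\dots,z^j$, where $j=\lceil1/\lambda\rceil$. Then $\langle a(U)w,v_0\rangle=0$. Treating $t\le\lambda^2$ and $t>\lambda^2$ separately shows that $|\psi_\lambda-a|^2\le C\psi_\lambda(1-\psi_\lambda)$. Hence

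$$|\langle\psi_\lambda(U)w,v_0\rangle|\le C\big(\Gamma_\lambda(w)\Psi_\lambda(v_0)\big)^{1/2},$$

and so $\Psi_\lambda(w-v_0)\le r^2-\frac12\Gamma_\lambda(w)+C\lambda\delta^4$. Since $F(y)=w-v_0-v_1$, (2.5) follows.

For (2.6), take $\lambda=\kappa\le Cr'/\delta$ from Lemma 2.2. Then $r'^2\le r^2+C\delta^3(r'+r+\delta^3)$. □

**Lemma 2.4.** *If $d=\|x-y\|^2\le1$, then $\|L_x^jv-L_y^jv\|^2\ge\frac14\min\{1,jd\}\|v\|^2$.*

*Proof.* Let $\|v\|=1$, $a=L_x^iv$, $b=L_y^iv$, and $\xi_i=\|a-b\|^2$. Use (1.3) and $\langle\Delta,a\rangle\langle\Delta,b\rangle\ge-d\xi_i/4$ to obtain

$$\xi_{i+1}\ge2(1-e^{-d/2})+e^{-d/2}(1-d/2)\xi_i\ge d/2+(1-d)\xi_i .$$

Thus $\xi_j\ge\frac12(1-e^{-jd})$. □

We now fix the constants. Let $N$ be a sufficiently large absolute integer, put $B=N^6$, and define $q$ by $q^{3N}=1-1/B$. Then take $\delta_*$ sufficiently small in terms of $N$. Set $b_k=r_k/\delta_k^3$.

**Lemma 2.5.** *Suppose that $k>k_0$, $\delta=\delta_{k-1}\le\delta_*$, and $b_{k-1}\le B$. With constants depending on $B$, we have $m_k\le C\delta^{-2}$ and*

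$$r_{k,m}\asymp\delta^2/\sqrt m,\qquad \|s_{k,m}\|\le C\delta^2\sqrt m\qquad(1\le m\le m_k).$$

*Moreover, $r_k\ge c\delta^3$ and $c\delta\le\delta_k\le\sqrt q\,\delta$.*

*Proof.* In this proof all constants may depend on $B$. Put $L=L_{x_k}$, $g=F(x_k)$, and $R=R(x_{k-1},x_k)$.

If a step $s$ has linear residual $w$, then $(I-L)s=v+R$ with $v=w-w_{k-1}$. Since $\|Ls\|=\|s\|$, squaring the relation $Ls+R=s-v$ gives

$$\|R\|^2=\|v\|^2-2\langle v+L^*R,s\rangle .$$

By Lemma 1.1, $\|w\|\le\delta^3$ therefore implies $\|s\|\ge c\delta$. If (2.1) fails at $m$, then $\|s_{k,m}\|<r_{k,m}^{1/3}$, and so $r_{k,m}\ge c\delta^3$. Now (1.4) gives $m\le2r_{k,m}^{-2/3}\le C\delta^{-2}$. This bounds $m_k$.

Next we use the Szegő recurrence [16, §1.5], as in [11]. The monic orthogonal polynomials of $\mu_g$ satisfy

$$Q_{j+1}=zQ_j-a_jQ_j^*,\qquad \|Q_j(L)g\|^2=\|Q_j^*(L)g\|^2=\|g\|^2\prod_{i<j}(1-a_i^2),$$

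where $Q_j^*$ is the reversal of $Q_j$ and the $a_j$ are real. Since $Q_j^*(0)=1$, these squared norms are at least $\|g\|^2-\|L^*g\|^2$.

Here $\|g\|\asymp\delta^2$ and $\|L^*g\|\le(B+1)\delta^3$. Hence $\sum_i a_i^2\le C\delta^2$, and $\sum_{i<m_k}|a_i|\le C$. For $j\le m_k$, it follows that $Q_j(1)=\prod_{i<j}(1-a_i)\asymp1$. Also, the absolute values of the coefficients of $Q_j$ sum to at most $C$.

Let $\tilde s_j$ be the step with residual polynomial $Q_j/Q_j(1)$. It is a combination of $g,\dots,L^{j-1}g$ with bounded coefficients. Splitting $g=g_0+LL^*g$ gives

$$\|\tilde s_j\|\le C(\delta^2\sqrt j+\delta^3j)\le C\delta^2\sqrt j .$$

Put $p_j=Q_j(1)^2/\|Q_j(L)g\|^2\asymp\delta^{-4}$. Minimizing in the orthogonal basis gives

$$r_{k,m}^{-2}=\sum_{j\le m}p_j,\qquad s_{k,m}=r_{k,m}^2\sum_{j\le m}p_j\tilde s_j .$$

This proves the bounds on $r_{k,m}$ and $s_{k,m}$, and also $\|s_{k,m}-s_{k,m-1}\|\le C\delta^2$. In particular, $r_k\ge c\delta^3$, and (2.1) yields $c\delta\le\delta_k\le q\delta+C\delta^2\le\sqrt q\,\delta$. □

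**Lemma 2.6.** *Consider $N+1$ consecutive steps of Algorithm NG, renumbered $0,\dots,N$, of which the last $N$ are full. Suppose that $\delta=\delta_0\le\delta_*$, that $\delta/2\le\delta_k\le\delta$ for all these steps, and that $B/2\le b_0\le B$. Then $r_N\le r_0-\delta^3$.*

*Proof.* In this proof the constants do not depend on $N$. Put $r=r_0$ and $b=b_0$, and suppose that $r_N>r-\delta^3$. By (2.6), every $r_k$ equals $r+O(N\delta^3)$ and so lies in $[r/2,2r]$. The numbers

$$e_k=1+C_1+(r_{k-1}-r_k)/\delta^3,\qquad 1\le k\le N,$$

satisfy $e_k\ge1$ and $\sum e_k\le CN$.

Let $\kappa_k$ be given by Lemma 2.2 at $x_k$. Choose $\lambda=C_2r/\delta$, with $C_2$ absolute, so that $\lambda\ge2\kappa_k$ for all $k\ge1$. Then $\lambda\le1$ and $\delta^2/\lambda=1/(C_2b)$. A superscript $k$ will indicate the forms associated with $L_{x_k}$. With $E_k=\Psi^k_\lambda(F(x_k))-r_k^2$, inequality (2.5) gives

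$$E_k+\tfrac12\Gamma^k_\lambda(w_{k-1})\le Ce_kr^2/b .$$

Write $w_k-w_{k-1}=(w_k-F(x_k))-R(x_{k-1},x_k)$. Estimate $\Psi^k_\lambda$ of this vector from the right side and $\Gamma^k_\lambda$ from the left side. Lemmas 2.2 and 2.3 yield

$$\|w_k-w_{k-1}\|^2+\Gamma^k_{\kappa_k}(w_k)+\kappa_k^2\Big\|s_k+\frac{m_k}2w_k\Big\|^2\le Ce_kr^2/b. \tag{2.7}$$

For $1\le k<l\le N$, it follows that $\|w_l-w_k\|^2\le C(l-k)Nr^2/b$. Apply Lemma 2.4 to $w_k$ at the points $x_k$ and $x_l$, and use (2.2) at each point. For every $j\ge1$ we obtain

$$\min\{1,j\|x_l-x_k\|^2\}\le\frac{CN}b\Big(l-k+j^2\max\{\kappa_k,\kappa_l\}^2\Big). \tag{2.8}$$

Two consecutive indices cannot both have $\kappa_k\le\lambda/N^2$. If they did, (2.8) with $j=\lceil N^2/\lambda\rceil$ would give $cN^2/b\le CN/b$.

At an index with $\kappa_k>\lambda/N^2$, (2.7) gives

$$\Big\|s_k+\frac{m_k}2w_k\Big\|\le CN^{5/2}\delta/\sqrt b\le\delta/4 .$$

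Thus $m_kr_k/2\ge\delta/4$, and (1.4) gives $\langle s_k,w_k\rangle\le-\delta r/8$. At every other index, $\langle s_k,w_k\rangle\le0$. Summing over $1\le k<N$,

$$-\langle x_N-x_1,w_1\rangle\ge\Big(\frac N2-1\Big)\frac{\delta r}8-\frac{CN^2\delta r}{\sqrt b}\ge cN\delta r .$$

Therefore $\|x_N-x_1\|\ge cN\delta$. Now (2.8), with $k=1$, $l=N$, and $j=\lceil\sqrt N/\lambda\rceil$, gives $cN^{5/2}/b\le CN^2/b$. This is false for large $N$. □

*Proof of Theorem 2.1.* By Lemma 1.3, a full step with $m=1$ maps $x$ to $(x+\Phi(x))/2$. It reduces the error from $\sqrt d$ to at most $(\sqrt d+\sqrt{h(d)})/2$. Hence $k_0$ is finite.

At $k=k_0$ the required $m$ exists. If $r_{k,m}\to0$, this follows from $\|s_{k,m}\|\ge(f_k-r_{k,m})/2$. Otherwise $\|s_{k,m}\|\to\infty$ by (1.4). A shortened step has linear residual at most $f_k$. Thus $\delta_{k_0}\le\delta_*$ and $b_{k_0}\le1$.

We claim that $b_k\le B$ for all $k\ge k_0$. While this holds at $k-1$, Lemma 2.5 shows that step $k$ exists and is shorter than its predecessor. By (2.1) and (2.6), either $b_k\le1$, or

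$$\delta_k\ge q\delta_{k-1}\quad\text{and}\quad b_{k-1}\ge q^3b_k-C_1 .$$

Suppose that $k$ is the first index with $b_k>B$. Going backward gives $b_{k-i}\ge B-1-NC_1\ge B/2$ for $0\le i\le N$. In particular, $k-N>k_0$, and the second alternative holds at each of these indices. Lemma 2.6 gives $b_k\le q^{-3N}(B-1)=B$, a contradiction.

Lemma 1.1 now gives $f_{k+1}=\frac{\sqrt3}2\delta_k^2(1+O(B\delta_*))$ for $k\ge k_0$. For $k>k_0$, Lemma 2.5 gives $c\delta_{k-1}\le\delta_k\le\sqrt q\,\delta_{k-1}$, $r_k\asymp\delta_k^3$, and $m_k\asymp\delta_k^{-2}$. The four displayed assertions follow.

Summing geometric series gives $\|x_k-x_*\|\le C\delta_k$ and $\sum_{j<k}(m_j+1)\le C\delta_k^{-2}$. This proves the last assertion. □

## 3. Limits on other choices.

Throughout this section, $F$ is the limit system and $x_0=0$.

### 3.1. All Newton–Krylov methods.

A *Newton–Krylov method* may choose any $s_k$ in the span of $F'(x_k)^iF(x_k)$, $0\le i<m_k$. This allows restarts, shifts, and damping. Define

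$$\Lambda_0=1,\qquad \Lambda_{k+1}=\min\{\Lambda_k+m_k,\ 2\Lambda_k+1\}.$$

The second term is an analogue of the description of Newton iterates by Strahler numbers of trees [8].

**Theorem 3.1.** *Every Newton–Krylov method satisfies $\|x_k-x_*\|^2\ge1/\Lambda_k\ge2^{-k-1}$. Also, suppose that a method makes $M$ evaluations, with all arguments in the span of earlier results. Then every $x$ in the span of its results satisfies $\|x-x_*\|^2\ge1/(M+1)$.*

*Proof.* For a closed subspace $V$, put $\zeta(V)=\mathrm{dist}(x_*,V)^2$. The projection of $x_*=\Phi(x_*)$ onto $\mathcal F(V)$ has squared norm $e^{-\zeta(V)}$. Thus

$$\zeta(\mathcal F(V))=1-e^{-\zeta(V)}\ge\frac{\zeta(V)}{1+\zeta(V)}. \tag{3.1}$$

The results of $M$ evaluations lie in $H_M$, and $\zeta(H_0)=1$. This proves the second statement.

For the first, suppose inductively that $x_k\in V\subset\mathcal F(V)$ and $\zeta=\zeta(V)\ge1/\Lambda_k$. Define increasing subspaces by

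$$V_0=V,\qquad V_{i+1}=\mathcal F(V)\otimes\big(\mathbb R\oplus(V_i\ominus V)\big)\subset\mathcal F(V_i).$$

Then $F(x_k)\in V_1$ and $L_{x_k}V_i\subset V_{i+1}$. Hence $x_{k+1}\in V_{m_k}\subset\mathcal F(V_{m_k})$. By (3.1), $1/\zeta(V_{m_k})\le1/\zeta+m_k$.

Projecting $\Phi(x_*)$ onto $V_{i+1}$ also gives

$$\zeta(V_{i+1})=1-e^{-\zeta}\big(1+\zeta-\zeta(V_i)\big).$$

This recurrence decreases to its fixed point $1-\zeta/(e^\zeta-1)$, which is at least $\zeta/(2+\zeta)$. So $1/\zeta(V_{m_k})\le2/\zeta+1$, and the induction continues. □

Thus both complexity orders in Theorem 2.1 are optimal.

### 3.2. Runs without oversolving.

**Theorem 3.2.** *Let Algorithm NG take full steps.*

*(i) If $\omega_k\le K$ for $0\le k<T$, then $\min_{k\le T}f_k\ge c_KT^{-6}$, where $c_K>0$ depends only on $K$.*

*(ii) If $f_k\to0$ q-linearly, then $r_k/f_k=O(f_k^{1/2})$ along a subsequence.*

*Proof.* (i) Here the constants depend on $K$. Let $\varepsilon=\min_{k\le T}f_k\le f_0=1$. We have $\|R(x_k,x_{k+1})\|\le(K+1)r_k$, so $\delta_k\le C(\sqrt{r_k}+r_k)$ by Lemma 1.1. Since $r_k\ge\varepsilon/K$, (1.4) gives $m_k\le C\varepsilon^{-1/2}$.

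Hence $\Lambda_T\le CT\varepsilon^{-1/2}$. On the other hand, Lemma 1.2 and Theorem 3.1 give $\Lambda_T\ge c\varepsilon^{-2/3}$. Thus $\varepsilon^{-1/6}\le CT$.

(ii) Here the constants depend on the run. Eventually $\|R(x_k,x_{k+1})\|\le2f_k$, so $\delta_k\le C\sqrt{f_k}$. Summation gives $\|x_k-x_*\|^2\le Cf_k$. If $r_k/f_k^{3/2}\to\infty$, then (1.4) gives $m_k=o(1/f_k)$. This implies $\Lambda_k=o(1/f_k)$, contrary to Theorem 3.1. □

### 3.3. Runs with backtracking.

The next theorem allows arbitrary $\theta_k$. The only property of the globalization that it uses is that residuals do not increase.

**Theorem 3.3.** *Fix $0\le\alpha<1/2$, $\gamma>8/(1-2\alpha)$, $\beta>0$, $\nu\ge1$, $A>0$, and an integer $k_1\ge0$. There is a $T$, depending only on these quantities, with the following property. Suppose that for $k_1<k\le T$ a run of Algorithm NG has $f_k\le f_{k-1}$ and selects $m_k$ by a forcing term with*

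$$\eta_k\ge\beta f_k^\alpha(f_k/f_{k-1})^\nu. \tag{3.2}$$

*Then $f_k>Ak^{-\gamma}$ for some $k$ with $k_1<k\le T$. In particular, a run satisfying these hypotheses for all large $k$ does not converge r-linearly.*

*Proof.* The constants may depend on the fixed quantities. Suppose that $f_k\le Ak^{-\gamma}$ for $k_1<k\le T$. Choose $\alpha'>\alpha$ with $4/\gamma<1/2-\alpha'$. Let $k_2>k_1$ be a sufficiently large constant, and let $K>k_2$ be chosen below.

Theorem 3.1 and Lemma 1.2 give $f_K\ge c2^{-3K/2}$. We can therefore choose $T>K$, in terms of $K$, so that $f_T^{1/3}\le f_K^{1/2}$.

Put $\rho_k=\|x_k-x_*\|$. Since $r_j\le f_j$ and $f_{j+1}\le f_j$, Lemma 1.1 gives $\delta_j\le C\sqrt{f_j}$. For $k_2\le k\le K$, therefore,

$$\rho_k\le C\sum_{j\ge k}\min\{f_k^{1/2},j^{-\gamma/2}\}+Cf_T^{1/3}\le Cf_k^{1/2-1/\gamma}. \tag{3.3}$$

With $L=L_{x_k}$, we have $F(x_k)=(I-L)(x_k-x_*)+R(x_k,x_*)$. Apply the mean of $I,L,\dots,L^{m-1}$ to this identity. Minimality of the GMRES residual and Lemma 1.1 give

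$$r_{k,m-1}\le\frac{2\rho_k}m+\frac{\rho_k^2}{\sqrt m}+\frac{\rho_k^3}2\le\frac{3\rho_k}m+\rho_k^3. \tag{3.4}$$

Call an index $k\in(k_2,K)$ *ordinary* if $(f_k/f_{k-1})^\nu\ge f_k^{\alpha'-\alpha}$. At such an index, $r_{k,m_k-1}\ge\eta_kf_k\ge\beta f_k^{1+\alpha'}$. By (3.3) and the choice of $k_2$, the term $\rho_k^3$ is at most half of this. Then (3.4) gives

$$m_k\le Cf_k^{-1/2-\alpha'-1/\gamma}.$$

At every other index, $\log(1/f_k)$ exceeds $\log(1/f_{k-1})$ by at least a fixed factor greater than one. There are at most $C\log\log(1/f_K)$ such indices, and each multiplies $\Lambda_k$ by at most three.

Finally, $\Lambda_{k_2+1}\le C$ and $K\le Cf_K^{-1/\gamma}$. Combining these bounds with (3.3) and Theorem 3.1,

$$cf_K^{-1+2/\gamma}\le\Lambda_K\le C\big(\log(1/f_K)\big)^Cf_K^{-1/2-\alpha'-2/\gamma}.$$

Since $f_K\le AK^{-\gamma}$ and $4/\gamma<1/2-\alpha'$, this is false for sufficiently large $K$. □

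*Remark.* The following choices satisfy (3.2) with $\alpha=0$. We use the safeguards of the 1994 report [6], with $\eta_{k-1}$ taken at its value after backtracking.

- Every positive constant forcing term qualifies.
- Choice 2 of [6], with a positive coefficient, qualifies with $\nu=2$.
- Safeguarded Choice 1 has $\eta_k\ge|f_k-r_{k-1}|/f_{k-1}$ and $\eta_k\ge\eta_{k-1}^2$. Hence $f_k/f_{k-1}\le\eta_k+\eta_k^{1/2}$, and we may take $\nu=2$.
- Safeguarded Choice $1^2$ similarly has $f_k/f_{k-1}\le\eta_k^{1/2}+\eta_k^{2/5}$, and we may take $\nu=5/2$.

Capping these values at a positive $\eta_{\max}$ changes only $\beta$. With backtracking, none of them achieves $f_k=O(k^{-9})$. Choice S satisfies the hypotheses on the run with $\alpha=1/2$ and converges linearly, so the restriction $\alpha<1/2$ is sharp.

## 4. The random system.

The passage to the limit uses successive Gaussian conditioning, as in [2] and [1].

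**Theorem 4.1.** *Fix $T$ and $M$, and let $\sigma_n\to1$. Apply $T$ steps of Algorithm NG to (1.2). Let $m_k$ and $\theta_k$ be chosen by any measurable rule from values already computed, using at most $M$ evaluations in total. Compare this with the run on the limit system that has the same $m_k$ and $\theta_k$. Then the differences between corresponding values of $f_k$, $r_k$, $r_{k,m}$, and $\|s_{k,m}\|$, for $m\le m_k$, tend to zero in probability.*

*Proof.* Let $\phi:\mathbb R^n\to\mathcal F(\mathbb R^n)$ be given by the same series as $\Phi$. We can realize $G_n(x)=W\phi(x)$, where the $n$ coordinates of $\sqrt n\,W$ are independent isonormal processes. Each evaluation reveals $W\xi_i$, where $\xi_i$ has the form $\phi(x)$ or $\phi'(x)v$ and is determined by earlier results.

Orthonormalize the $\xi_i$ in order. Conditionally on the past, the image under $W$ of each new unit vector has law $N(0,I/n)$. There are at most $M$ of these images, so their Gram matrix tends to the identity. Therefore

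$$\langle\sigma_nW\xi_i,\sigma_nW\xi_j\rangle=\langle\xi_i,\xi_j\rangle+o_P(1)\|\xi_i\|\|\xi_j\|. \tag{4.1}$$

Consider the evaluations that generate the iterates and their Krylov vectors. By (1.3), each $\langle\xi_i,\xi_j\rangle$ is a continuous function of the inner products of earlier vectors. The same function gives the inner products in the limit run, where (4.1) holds without error.

The GMRES coefficients are continuous functions of these inner products, because the limiting least-squares problems are nonsingular by Lemma 1.3. Induction on the evaluations proves convergence of all the inner products. The continuity is uniform, since the $m_k$ range over a finite set and the $\theta_k$ over a compact set. □

**Corollary 4.2.** *For each fixed $T$, the following statements hold for (1.2), with $\sigma_n\to1$, with probability tending to one. In (ii) and (iii), the rule is assumed to use a number of evaluations bounded independently of $n$.*

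*(i) With the $m_k$ and $\theta_k$ of the limit run of Choice S, one has $f_k\le Cq^{k/2}$ for $k\le T$.*

*(ii) If a rule takes full steps and has $\omega_k\le K$ for $k<T$, then $\min_{k\le T}f_k\ge c_KT^{-6}$.*

*(iii) The implication in Theorem 3.3 holds, with the value of $T$ given there.*

*Proof.* Part (i) follows from Theorems 2.1 and 4.1.

Over the compact set of possible $(m_k,\theta_k)$, the limiting $f_k$ and $r_{k,m}$ are continuous and positive. In (ii), the corresponding limit run therefore has $\omega_k\le2K$ with probability tending to one. Theorem 3.2 applies, after a change of $c_K$.

For (iii), the proof of Theorem 3.3 uses (3.2) only through $r_{k,m_k-1}\ge\beta f_k^{1+\alpha}(f_k/f_{k-1})^\nu$. It shows that these inequalities, $f_k\le f_{k-1}$, and $f_k\le Ak^{-\gamma}$ have no common solution in the compact set. At each point of the set, one of them therefore fails by a margin bounded away from zero. Theorem 4.1 completes the proof. □

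## 5. Conclusions.

On the critical Gaussian system, in the limit of large dimension, Newton–GMRES with full steps converges linearly only if it oversolves by an unbounded factor. With decreasing residuals, the threshold for the forcing exponent is $1/2$. A rule at this threshold attains the optimal orders of Newton steps and evaluations simultaneously.

Lemma 2.3 gives the reason. A step of length $\delta$ creates a model error of order $\delta^2$, but the next linear solve removes all except $O(\delta^3)$ of it with a step of comparable length. A test of agreement between $F$ and its model reacts to the $\delta^2$ term and stops GMRES too early.

The separation we have proved concerns Newton steps, so it matters most when each step has a setup cost. We have not shown that the choices of [6] need more linear iterations. Theorem 3.3 does not cover Choice 1 with its safeguard switched off, or forcing terms much smaller than $f_k^{1/2}$. Theorem 2.1 concerns the stopping rule (2.1), not the explicit formula $\eta_k=\beta f_k^{1/2}$. Its constants are far from practical, and we report no numerical experiments.
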